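# Ex Ante Persuasion with Observed Moves: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a sender gains from the receivers' *ex ante* commitment when the receivers move one after another. A receiver who refuses to commit gets no signal, but she sees the earlier moves and learns from them. We measure the *value of commitment* by the least total *ex interim* regret with which the sender can match her optimal *ex ante* utility. With simultaneous moves, this value can be linear in the number $n$ of receivers. We show that, with observed moves and no payoff externalities, its worst-case order is $n^{1/3}$ for every fixed number $d\ge2$ of states. The classical bound on the variation of beliefs gives only $\sqrt n$. More generally, suppose that each receiver has $m\ge4$ actions and that her payoff depends on earlier moves through a statistic with $s$ values. Up to a factor $O(\sqrt{\log d})$, the worst-case value is then
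$$\min\Big\{\sqrt n,\ (ns)^{1/3}\big(d\min\{d,\log m\}\big)^{1/6}\Big\}.$$
The upper bound follows from a new martingale inequality, which we prove by optimal transport.

## 1 Introduction

In *Bayesian persuasion*, an informed sender steers other agents by choosing what to tell them [9]. Celli, Coniglio, and Gatti [6] let the receivers play a sequential game and distinguish two kinds of signaling schemes. Under an *ex interim* persuasive scheme, a receiver wants to obey after reading her recommendation. Under an *ex ante* persuasive scheme, she agrees in advance to obey, since otherwise she gets no recommendation. Their examples show that this commitment can be worth much to the sender.

The sender obtains the commitment by threatening to withhold information, and sequential play weakens this threat. Each recommendation that is followed becomes visible to the later receivers, including those who opted out. We therefore ask: *how much is ex ante commitment worth when receivers can watch each other?*

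Leakage is a familiar obstacle in other models. Admati and Pfleiderer [1] study the sale of information that leaks through prices. Haghtalab, Qiao, and Yang [8] study *ex interim* schemes that withstand leaked signals. To our knowledge, the effect of leakage on the gap between the two notions of [6] has not been studied. We consider the order of play used in social learning [4], where each receiver moves once and sees her predecessors.

The standard tool for such a problem comes from repeated games with incomplete information [2]. It bounds the advantage of the informed side by the $\ell_1$-variation of the public belief. Neyman [13] shows that this variation is at most $\sqrt{2n\ln d}$, and that this order is attained when $d\le 2^n$. The order $\sqrt n$ is attained already with two states [11]. No bound on the variation alone can therefore improve the exponent $1/2$.

The closest precedent for our method is the work of Paterson, Peres, Thorup, Winkler, and Zwick [14] on stacking blocks. They obtain an exponent $1/3$ for moves that redistribute mass within unit intervals of a line. Their proof compares two potentials: the second moment, and the *spread*, which is half the mean distance between two independent samples. We borrow this two-potential idea. Our beliefs, however, move in a simplex of any dimension, by steps of any length, and are evaluated by general decision problems.

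**Original contributions.** For every fixed number of states, we show that the worst-case value of commitment without externalities is $\Theta(n^{1/3})$. In particular, payments averaging $O(n^{-2/3})$ per receiver can replace the commitment. We determine the joint dependence on the numbers of receivers, states, actions, and payoff-relevant histories up to a factor $O(\sqrt{\log d})$ (Theorems 2 and 3). Our main tool is a martingale inequality (Theorem 1). It also gives the tight order $n^{1/3}\omega^{2/3}$ when observation follows a partial order of width $\omega$, and the order of the largest total Le Cam deficiency along a chain of experiments.

## 2 Bayesian Persuasion with Observed Moves

### 2.1 Queue Games

The sender observes a state $\theta\in\Theta$ drawn from a common prior, where $|\Theta|=d\ge2$. Receivers $1,\dots,n$ move once each, in this order. Receiver $i$ sees the history $h_{i-1}=(a_1,\dots,a_{i-1})$ and chooses $a_i\in A_i$, where $|A_i|\le m$ and $m\ge2$. Her payoff is $u_i(\theta,h_{i-1},a_i)\in[0,1]$. The sender's payoff $u_S(\theta,h_n)$ is arbitrary. We call this a *queue game*. It is an instance of the model of [6] in which $\theta$ is the type of a forced opening move and all other actions have a single type.

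A *table* is a list $V$ of at most $m$ vectors in $[0,1]^d$. Its *value function* is $W(x)=\max_{v\in V}\langle v,x\rangle$, for $x\in\mathbb R^d$. At history $h_{i-1}$, receiver $i$ faces the table $(u_i(\cdot,h_{i-1},a))_{a\in A_i}$, whose value function we denote by $W_i$.

We assume that each receiver faces at most $s$ different tables as the history varies. Thus $s=1$ means that there are no externalities. If only the remaining stock of $q$ identical items matters, we can take $s=q+1$. Throughout, we let
$$k=\min\{d,\log_2m\},\qquad \Lambda=\min\big\{\sqrt n,\ (ns\sqrt{dk})^{1/3}\big\}.$$

### 2.2 *Ex interim* Regret and *Ex ante* Slack

A *plan* $\sigma_i\in\Sigma_i$ maps histories to actions. A signaling scheme $\varphi$ draws a profile $\sigma$ of plans, with a law depending on $\theta$, and privately recommends $\sigma_i$ to receiver $i$. We write $u_i(\theta,\sigma)$ for her payoff in the resulting play.

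**Definition 1.** The *regret* and the *slack* of receiver $i$ are
$$\mathrm{reg}_i(\varphi)=\max_{\phi:\Sigma_i\to\Sigma_i}\mathbb E\big[u_i(\theta,(\phi(\sigma_i),\sigma_{-i}))-u_i(\theta,\sigma)\big],$$
$$\mathrm{sl}_i(\varphi)=\min_{\sigma_i'\in\Sigma_i}\mathbb E\big[u_i(\theta,\sigma)-u_i(\theta,(\sigma'_i,\sigma_{-i}))\big].$$

In the terms of [6], a scheme is *ex interim persuasive* if all regrets vanish, and *ex ante persuasive* if all slacks are nonnegative. The slack is the largest fee that the receiver would pay to join. Let $\mathrm{OPT}_{EA}$ be the sender's best expected utility over *ex ante* persuasive schemes.

**Definition 2.** The *value of commitment* is
$$\mathrm{VC}=\min\Big\{\sum_i\mathrm{reg}_i(\varphi)\ :\ \mathbb E_\varphi[u_S]\ge\mathrm{OPT}_{EA}\Big\}.$$

Given $\varphi$, let $X_i\in\Delta(\Theta)$ be the posterior of $\theta$ given $h_i$ under obedient play. The sequence $X_0,\dots,X_n$ is a martingale. Let $\bar\varphi$ be the scheme that simulates $\varphi$, computes the play $(a_1,\dots,a_n)$, and recommends to each receiver $i$ the constant plan $a_i$. The two schemes induce the same law of $(\theta,h_n)$. Proofs not given in the text are in Appendix A.

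**Lemma 1.** *For every scheme $\varphi$ and every receiver $i$,*
$$\mathrm{reg}_i(\bar\varphi)+\mathrm{sl}_i(\varphi)=\mathbb E\big[W_i(X_i)-W_i(X_{i-1})\big].$$

The regret under $\bar\varphi$ can be read as a payment. Suppose that receiver $i$ is paid $W_i(X_i)-\langle u_i(\cdot,h_i),X_i\rangle$ whenever she obeys. Then obeying is optimal without any commitment, and the expected payment is $\mathrm{reg}_i(\bar\varphi)$.

### 2.3 Comparison

**Example 1.** Consider the entry game of [6, Example 1]. When the market is easy with probability $p$, the actions *In*, *Out*, and *P* give the entrant $2p-1$, $0$, and $p/2$. They give the incumbent $-1$, $1$, and $0$. The prior is $p=0.3$. The incumbent earns $0.7$ *ex ante* and $0.55$ *ex interim*. With $n$ entrants who cannot see each other, commitment thus adds $0.15n$ to her total payoff.

Now put the entrants in a queue. They share the value function $W(p)=\max\{2p-1,p/2\}$, so the sum over $i$ in Lemma 1 telescopes and is at most $0.3-W(0.3)=0.15$. A check of the three actions gives
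$$u_S(a)\le1-\tfrac32p+3\big(W(p)-u(a,p)\big)\quad\text{for all }a,p,$$
where $u(a,p)$ is the entrant's expected payoff. Evaluating at $(a_i,X_i)$, taking expectations, and summing gives $\mathrm{OPT}_{EA}\le0.55n+0.45$. The incumbent can still earn $0.55n$ *ex interim*, by giving everyone the same recommendation. Commitment now adds at most $0.45$, however long the queue is.

When the receivers have different preferences, the sum no longer telescopes, and this is the case we solve. The next example shows why payoffs must not depend on later moves.

**Example 2.** Arrange the receivers in pairs, with payoffs that ignore the state. The first member of a pair chooses $0$, $1$, or $F$. The second, whose payoff is constant, chooses a bit. The first earns $0$ from $F$, earns $1$ if the two bits agree, and earns $1/2$ if they differ. The sender counts the plays of $F$.

She recommends a uniformly random bit to the second member. To the first she recommends $F$ with probability $1/4$, and that same bit otherwise. Joining and opting out both yield $3/4$, so $\mathrm{OPT}_{EA}\ge n/8$. In any scheme, each play of $F$ contributes at least $1/2$ to the regret. Hence $\mathrm{VC}\ge n/16$.

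## 3 Positive Result

A receiver benefits from a small change of belief only when the belief is near a kink of her value function. Her kinks are fixed in advance, while the public belief is random. Each time the sender exploits a kink she spreads the law of the belief, which makes it harder to put much probability near the next kink. We first introduce a potential that measures this spreading.

### 3.1 A Transport Potential

Let $Y$ be uniform on the Euclidean unit ball $B\subset\mathbb R^d$. For a random vector $Z$ with finitely many values, define
$$\Phi(Z)=\max\ \mathbb E\langle Z,Y\rangle,$$
where the maximum is over all couplings of $Z$ and $Y$. In dimension one, $\Phi$ is the spread of [14]. A Gaussian version of this functional appears in De Meyer's analysis of the square-root regime [7]. The next lemma collects standard facts on optimal transport [3, 5].

**Lemma 2.** *For each such $Z$, there are a convex function $U:\mathbb R^d\to\mathbb R$ and a compact convex set $C_z\subseteq B$ for each atom $z$ of $Z$, such that:*

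*(i) $C_z\subseteq\partial U(z)$ and $\mathrm{vol}(C_z)=\Pr(Z=z)\,\mathrm{vol}(B)$;*

*(ii) $\Phi(Z)-\Phi(Z')\ge\mathbb EU(Z)-\mathbb EU(Z')$ for every finitely valued $Z'$.*

*Moreover, if $Z$ takes values in $\Delta(\Theta)$, then $0\le\Phi(Z)\le\sqrt{2\ln d/d}$.*

For a compact set $C$, let $\mathrm{wid}_D\,C=\max_{y,y'\in C}\langle y-y',D\rangle$. If $F$ is convex, the slope of $t\mapsto F(z+tD)$ jumps by $\mathrm{wid}_D\,\partial F(z)$ at $t=0$. For a value function $W$ and an atom $z$ of $Z$, let
$$\kappa_W(z)=\max_{D\ne0}\frac{\mathrm{wid}_D\,\partial W(z)}{\mathrm{wid}_D\,C_z}.$$
By Lemma 2(i), along every line through $z$, the jump in the slope of $W$ at $z$ is at most $\kappa_W(z)$ times that of $U$. A volume argument bounds this ratio on average, whatever the law of $Z$.

**Lemma 3.** *For every $Z$ and every value function $W$, we have $\mathbb E\,\kappa_W(Z)\le d\sqrt k$.*

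### 3.2 The Cube-Root Bound

**Theorem 1.** *Let $X_0,\dots,X_n$ be a martingale in $\Delta(\Theta)$, on a finite probability space with filtration $(\mathcal F_i)$. Let each $W_i$ be an $\mathcal F_{i-1}$-measurable choice among at most $s$ value functions. Then*
$$\sum_{i=1}^n\mathbb E\big[W_i(X_i)-W_i(X_{i-1})\big]\le3\sqrt{\ln d}\;\Lambda .$$

*Proof.* Assume that all sample points have positive probability. Fix $i$, and write $X=X_{i-1}$, $X'=X_i$, $D=X'-X$, $W=W_i$, and $g_i=\mathbb E[W(X')-W(X)]$. The main task is to show that
$$g_i^3\le9sd\sqrt k\,\big(\Phi(X')-\Phi(X)\big)\,\mathbb E\|D\|_1^2.\tag{1}$$

The proof of (1) does not use that $X$ and $X'$ lie in the simplex. Translating both by a constant vector preserves $D$ and $\Phi$, since $\mathbb EY=0$, and changes $g_i$ continuously. We may therefore assume that each of the possible functions $W$ is differentiable at every atom of $X$.

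*Step 1: the gain comes from kinks.* At each sample point, $f(t)=W(X+tD)$ is convex and piecewise linear. Let $t_j$ be its kinks in $(0,1)$, and let $b_j>0$ be the corresponding jumps in slope. Put
$$\beta=f(1)-f(0)-f'(0)=\sum_j(1-t_j)b_j.$$
The martingale property gives $\mathbb Ef'(0)=\mathbb E\langle\nabla W(X),D\rangle=0$, so $g_i=\mathbb E\beta$. Every slope of $f$ has the form $\langle v,D\rangle$ with $v\in[0,1]^d$. Hence $0\le\beta\le\|D\|_1$.

*Step 2: an intermediate law with atoms at the kinks.* Given the sample point, draw $T=t_j$ with probability $(1-t_j)b_j/\beta$. If $\beta=0$, set $T=0$. Then let
$$Z=\begin{cases}X+TD&\text{with probability }1/3,\\ X'&\text{with probability }(2-T)/3,\\ X&\text{with probability }T/3.\end{cases}$$
Whatever the value of $T$, the conditional mean of $Z$ is $X+\frac23D$. As $Z$ lies on the segment $[X,X']$, every convex $F$ satisfies
$$\mathbb EF(Z)\le\tfrac13\mathbb EF(X)+\tfrac23\mathbb EF(X')\le\mathbb EF(X').$$
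Lemma 2(ii), applied to $X'$, then gives $\Phi(Z)\le\Phi(X')$.

Now let $U$ and $(C_z)$ be given by Lemma 2 for $Z$. Fix a subgradient $y(x)\in\partial U(x)$ at each atom $x$ of $X$, and put
$$R(z)=U(z)-U(X)-\langle y(X),z-X\rangle\ge0,\qquad\alpha=R(X').$$
We have $\mathbb E\langle y(X),Z-X\rangle=\frac23\mathbb E\langle y(X),D\rangle=0$. Also, $Z=X'$ with conditional probability at least $1/3$. Therefore
$$\Phi(X')-\Phi(X)\ \ge\ \Phi(Z)-\Phi(X)\ \ge\ \mathbb E[U(Z)-U(X)]\ =\ \mathbb ER(Z)\ \ge\ \tfrac13\mathbb E\alpha.\tag{2}$$

*Step 3: comparing $\beta$ with $\alpha$.* Let $\kappa$ be the sum of $\kappa_{W'}$ over the at most $s$ possible values $W'$ of $W$. Let $\bar\kappa$ be the mean of $\kappa(X+TD)$ given the sample point. By the definition of $Z$ and Lemma 3,
$$\mathbb E\bar\kappa\le3\,\mathbb E\kappa(Z)\le3sd\sqrt k.\tag{3}$$

Suppose that $\beta>0$. Each $z_j=X+t_jD$ is an atom of $Z$ with $\kappa(z_j)>0$. The function $t\mapsto R(X+tD)$ is convex, nonnegative, and zero at $t=0$. Its slope jumps by at least $b_j/\kappa(z_j)$ at $t_j$. With Jensen's inequality, this gives
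$$\alpha\ \ge\ \sum_j\frac{(1-t_j)b_j}{\kappa(z_j)}\ =\ \beta\;\mathbb E_T\Big[\frac1{\kappa(X+TD)}\Big]\ \ge\ \frac\beta{\bar\kappa}.$$
Thus $\beta\le\alpha\bar\kappa$, and this also holds when $\beta=0$. By Step 1, $\beta^3\le\alpha\bar\kappa\|D\|_1^2$. Hölder's inequality yields
$$g_i^3=(\mathbb E\beta)^3\le\mathbb E\alpha\cdot\mathbb E\bar\kappa\cdot\mathbb E\|D\|_1^2 .$$
Together with (2) and (3), this proves (1).

*Step 4: summation.* Let $H$ denote Shannon entropy. As in [13], Pinsker's inequality and the martingale property give
$$\sum_i\mathbb E\|X_i-X_{i-1}\|_1^2\le2\sum_i\mathbb E\big[H(X_{i-1})-H(X_i)\big]\le2\ln d.$$
Since $g_i\le\mathbb E\|X_i-X_{i-1}\|_1$, we recover Neyman's bound $\sum_ig_i\le\sqrt{2n\ln d}$.

The increments of $\Phi$ are nonnegative by (2), and their sum is at most $\sqrt{2\ln d/d}$ by Lemma 2. By (1) and Hölder's inequality over $i$,
$$\Big(\sum_ig_i\Big)^3\le n\cdot9sd\sqrt k\cdot\sqrt{\frac{2\ln d}d}\cdot2\ln d\le27(\ln d)^{3/2}\,ns\sqrt{dk}.\qquad\square$$

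Combining Theorem 1 with Lemma 1 gives our main upper bound.

**Theorem 2.** *In a queue game, every ex ante persuasive scheme $\varphi$ satisfies*
$$\sum_i\mathrm{reg}_i(\bar\varphi)+\sum_i\mathrm{sl}_i(\varphi)\le3\sqrt{\ln d}\;\Lambda.$$
*In particular, $\mathrm{VC}\le3\sqrt{\ln d}\,\Lambda$. The same bound holds for the total fee that the receivers would pay to join.*

The result extends to games with imperfect information. Suppose that each receiver sees only the moves of her predecessors in a partial order, and that her table depends only on those moves. Let $\omega$ be the size of the largest antichain. A queue has $\omega=1$, and simultaneous play has $\omega=n$.

**Corollary 1.** *For fixed $d\ge2$, $m\ge4$, and $s$, the worst-case value of commitment over such games is $\Theta(n^{1/3}\omega^{2/3})$.*

Theorem 1 also has a statistical consequence. Let $O_1,\dots,O_n$ be finitely valued observations having any joint law with $\theta$. Let $\epsilon_i$ be the least total variation distance between the laws of $(\theta,O_{\le i})$ and $(\theta,K(O_{<i}))$, over Markov kernels $K$. This is the prior-weighted form of Le Cam's deficiency [10].

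**Corollary 2.** *We always have $\sum_i\epsilon_i\le3\sqrt{\ln d}\,(nd)^{1/3}$. For $n\ge d^2$, some joint law has $\sum_i\epsilon_i=\Omega((nd)^{1/3})$.*

## 4 Negative Result

We now show that commitment cannot be replaced much more cheaply. We draw the receivers' tables at random, and the sender gives a slightly informative recommendation to each receiver who is nearly indifferent.

Call a belief $x$ *flat* if $\|x\|_2^2\le3/(2d)$. Call a table *$\eta$-tied at $x$* if it contains vectors $v,v'$ such that $v$ is optimal at $x$ and $w=v-v'$ satisfies
$$\langle w,x\rangle\le\eta,\qquad\sum_\theta x_\theta w_\theta^2\ge\tfrac1{64}.$$
The following construction is in the spirit of Nazarov's random polytopes with large Gaussian perimeter [12].

**Lemma 4.** *Let $m\ge4$, and let $d=2$ or $d\ge256$. There is a random table with at most $m/2$ vectors that, for every flat $x$ and every $\eta>0$, is $\eta$-tied at $x$ with probability at least $2^{-14}\min\{1,\eta\sqrt{dk}\}$.*

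The sender then exchanges the resulting slack for costly favors.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $n,s\ge1$, $d\ge2$, and $m\ge4$, there is a queue game in which the sender earns $0$ or $1$ from each receiver, every ex interim persuasive scheme earns her $0$, and*
$$\mathrm{VC}\ge\tfrac12\mathrm{OPT}_{EA}\ge c\,\Lambda.$$

## 5 Discussion

We have determined how observed play limits the value of *ex ante* commitment. For a fixed number of states and $m\ge4$, the worst-case value in a queue is $\Theta(\min\{\sqrt n,(ns)^{1/3}\})$. The square-root rate of repeated games therefore appears only when a receiver's payoffs distinguish on the order of $\sqrt n$ classes of histories. The linear rate returns when moves are unobserved or when payoffs depend on later moves.

When $d$ grows, our bounds differ by a factor $O(\sqrt{\log d})$, and we have not closed this gap. We have also made no attempt to optimize the constants.

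## A Omitted Proofs

**Proof of Lemma 1.** Receiver $i$'s plan does not affect $(\theta,h_{i-1})$, and later moves do not affect her payoff. A fixed plan chooses an action as a function of $h_{i-1}$, so the best one earns $\mathbb EW_i(X_{i-1})$. Under $\bar\varphi$, a deviation $\phi$ chooses an action as an arbitrary function of $h_{i-1}$ and the recommended $a_i$, so the best one earns $\mathbb EW_i(X_i)$. Obeying earns the same under $\varphi$ and $\bar\varphi$, and this term cancels in the sum. $\square$

The next two proofs use a standard estimate. Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$. Then $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|_2^2/(2d)}$ for all $v$. Consequently, any $N$ vectors $v_j$ of norm at most $r$ satisfy
$$\mathbb E\max_j\langle v_j,\xi\rangle\le r\min\big\{1,\sqrt{2\ln N/d}\big\}.\tag{4}$$

**Proof of Lemma 2.** Given a real number $c_z$ for each atom $z$, let $\psi(y)=\max_z(\langle z,y\rangle-c_z)$. Let $C_z$ be the set of $y\in B$ at which $z$ attains this maximum. These sets are compact and convex, and they overlap in null sets.

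Consider $\sum_z\Pr(Z=z)c_z+\mathbb E\psi(Y)$ as a function of $(c_z)$. It is unchanged when a constant is added to all $c_z$, and it is coercive on $\{\min_zc_z=0\}$. It therefore has a minimizer, which we fix. Its partial derivatives $\Pr(Z=z)-\Pr(Y\in C_z)$ vanish there, which gives the required volumes.

Let $U(x)=\max_{y\in B}(\langle x,y\rangle-\psi(y))$. At an atom $z$, this maximum equals $c_z$ and is attained by every $y\in C_z$. This proves (i).

Every coupling of $Z'$ and $Y$ satisfies $\mathbb E\langle Z',Y\rangle\le\mathbb EU(Z')+\mathbb E\psi(Y)$. For $Z$, equality holds under the coupling that sets $Z=z$ when $Y\in C_z$. This proves (ii).

Finally, the independent coupling gives $\Phi\ge0$. For $Z$ in the simplex, (4) gives $\Phi(Z)\le\mathbb E\max_\theta Y_\theta\le\mathbb E\max_\theta\xi_\theta\le\sqrt{2\ln d/d}$. $\square$

**Proof of Lemma 3.** For small $\lambda>0$ and each atom $z$, let
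$$E_z=C_z+\lambda\,\partial W(z)\subseteq\partial(U+\lambda W)(z).$$
By monotonicity of the subdifferential, $\langle y-y',z-z'\rangle\ge0$ for $y\in E_z$ and $y'\in E_{z'}$. Hence distinct sets $E_z$ overlap in null sets.

We claim that $\mathrm{vol}(E_z)\ge(1+\lambda\kappa_W(z))\,\mathrm{vol}(C_z)$. This is clear if $\kappa_W(z)=0$. Otherwise, let $D$ attain $\kappa_W(z)$. Choose $v,v'\in\partial W(z)$ such that $e=v-v'$ satisfies $\langle e,D\rangle=\mathrm{wid}_D\,\partial W(z)$. Every chord $[y,y+\rho e]$ of $C_z$ has $\rho\langle e,D\rangle\le\mathrm{wid}_D\,C_z$, that is, $\rho\le1/\kappa_W(z)$. Adding the segment $\lambda[v',v]$ lengthens this chord from $\rho$ to $\rho+\lambda\ge\rho(1+\lambda\kappa_W(z))$. The claim follows from Fubini's theorem.

If $y\in E_z$ and $\xi$ is a unit vector, then $\langle y,\xi\rangle\le1+\lambda W(\xi)$, because $\partial W(z)$ lies in the convex hull of the table. So every $E_z$ is contained in $\{\rho\xi:\|\xi\|_2=1,\ 0\le\rho\le1+\lambda W(\xi)\}$. Comparing volumes gives
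$$1+\lambda\,\mathbb E\kappa_W(Z)\le\mathbb E\big(1+\lambda W(\xi)\big)^d,$$
with $\xi$ uniform on the sphere. Letting $\lambda\to0$, we obtain $\mathbb E\kappa_W(Z)\le d\,\mathbb EW(\xi)$.

Subtracting $\frac12\mathbf 1$ from each vector of the table preserves $\mathbb EW(\xi)$ and leaves norms at most $\sqrt d/2$. By (4), $\mathbb EW(\xi)\le\frac12\sqrt{\min\{d,2\ln m\}}\le\sqrt k$. $\square$

**Proof of Lemma 4.** For $d=2$, use the vectors $(1,0)$ and $(t,t)$, with $t$ uniform on $[0,1]$. Flatness gives
$$\sum_\theta x_\theta w_\theta^2=x_1(1-t)^2+x_2t^2\ge x_1x_2\ge\tfrac18.$$
Also, $\langle w,x\rangle=|x_1-t|$ is at most $\eta$ with probability at least $\min\{1,\eta\}$. As $\sqrt{dk}=2$, this suffices.

For $d\ge256$, put
$$\ell=\min\{\lfloor d/64\rfloor,\lfloor\log_2m\rfloor-1\},\qquad\tau=\sqrt{8/(d\ell)}.$$
Then $\ell\ge\max\{1,k/128\}$, so $\tau\le1/2$ and $1/\tau\ge\sqrt{dk}/32$.

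Draw $j$ uniformly from $\{0,\dots,\ell-1\}$. Draw two lists $L,L'$, each of $2^j$ independent uniform vectors in $\{0,1\}^d$. Independently, draw $t$ uniformly from $[-\tau,\tau]$. The table consists of the vectors of $L$ shifted by $t\mathbf 1$ and the vectors of $L'$, with every entry then mapped by $u\mapsto u/2+1/4$. It has at most $2^\ell\le m/2$ vectors, all in $[0,1]^d$.

Fix a flat $x$, and let $S=\langle\zeta,x\rangle$ for a uniform $\zeta\in\{0,1\}^d$. The law of $S$ is symmetric about $1/2$. Since $\|x\|_2^2\le2/d$, Hoeffding's inequality gives $\Pr(S\ge\frac12+r)\le e^{-dr^2}$ for $r\ge0$. Let $q_j=\max\{q:\Pr(S\ge q)\ge2^{-j-1}\}$. Then
$$\tfrac12\le q_0\le\dots\le q_\ell\le\tfrac12+\sqrt{2\ell/d}=\tfrac12+\ell\tau/2 .$$
So $q_{j+1}-q_j\le\tau$ for at least half of the values of $j$.

Let $M$ and $M'$ be the maxima of $\langle\zeta,x\rangle$ over $L$ and over $L'$. Given $j$, they are independent. Each is at least $q_j$ with probability at least $1-e^{-1/2}$, and exceeds $q_{j+1}$ with probability at most $1/4$. Each therefore lies in $[q_j,q_{j+1}]$ with probability more than $1/8$. Hence $\Pr(|M-M'|\le\tau)\ge1/128$.

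For $\zeta\in L$ and $\zeta'\in L'$, the $x$-mass of the states where they differ has the law of $S$. The probability that this mass is below $1/4$ for some pair is at most $4^\ell e^{-d/16}\le e^{-d/32}<1/256$.

Thus, with probability at least $1/256$, we have $|M-M'|\le\tau$ and every pair differs on mass at least $1/4$. Given such lists, $|M+t-M'|\le\eta$ with probability at least $\frac12\min\{1,\eta/\tau\}$. In that event, take the best vector from each half of the table. One of them is optimal at $x$, and the other is within $\eta$ of it. They differ by at least $(1-\tau)/2\ge1/4$ on states of total mass at least $1/4$. The table is therefore $\eta$-tied at $x$, and multiplying the probabilities gives the stated bound. $\square$

**Proof of Theorem 3.** If $2<d<256$, group the states into two classes of equal prior probability and use the construction for $d=2$. This changes $\Lambda$ by a bounded factor. So assume that Lemma 4 applies, and take the uniform prior. Put
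$$\delta=\frac1{8\Lambda},\qquad\eta=\frac\delta{128},\qquad N=\lceil\Lambda^2\rceil\le2\Lambda^2.$$

*The game and the scheme.* Draw $s$ tables for each receiver from Lemma 4, all independently. Pad them by repetition to $\lfloor m/2\rfloor$ vectors. Given the tables, we define by induction on $i$ which table receiver $i$ faces and which action she is told to play.

Consider a history $h_{i-1}$ of positive probability, with posterior $x$. Call it *live* if $x$ is flat and fewer than $N$ tips, defined below, have been given along it.

- If the history is live and one of her tables is $\eta$-tied at $x$, receiver $i$ faces that table and gets a *tip*. With $v,v',w$ witnessing the tie, she is told to play $v$ with probability $(1+\delta w_\theta)/2$, and $v'$ otherwise.
- Otherwise, she faces her first table and is told to play a fixed action that is optimal at $x$. The posterior does not change.

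At histories of probability zero she faces her first table. The sender simulates this process and recommends constant plans. Once a history is not live, none of its continuations is live.

Given the history, following a tip beats the best uninformed action by
$$\frac\delta2\sum_\theta x_\theta w_\theta^2-\frac12\langle w,x\rangle\ge\frac\delta{256}.$$
All slacks are therefore nonnegative. Their sum is at least $\delta/256$ times the expected number of tips.

*The number of tips.* Let $J$ be this number. Probabilities now include the draw of the tables. With $\bar w=\langle w,x\rangle\in[0,\eta]$, a tip moves the posterior to $x'_\theta=x_\theta(1\pm\delta w_\theta)/(1\pm\delta\bar w)$ with probability $(1\pm\delta\bar w)/2$. Hence
$$\mathbb E\|x'-x\|_2^2=\frac{\delta^2\sum_\theta x_\theta^2(w_\theta-\bar w)^2}{1-\delta^2\bar w^2}\le2\delta^2\|x\|_2^2\le\frac{3\delta^2}d.$$
Martingale increments are orthogonal and $J\le N$, so $\mathbb E\|X_n-X_0\|_2^2\le3N\delta^2/d$. A belief $x$ fails to be flat exactly when $\|x-X_0\|_2^2>1/(2d)$. By Markov's inequality, $X_n$ fails to be flat with probability at most $6N\delta^2<1/4$.

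If $\Pr(J=N)\ge1/4$, then $\mathbb EJ\ge\Lambda^2/4$. Otherwise, each receiver meets a live history with probability at least $1/2$. Her tables are independent of that history and of the earlier tables. With $p=2^{-14}\min\{1,\eta\sqrt{dk}\}$, Lemma 4 gives
$$\mathbb EJ\ \ge\ \frac n2\big(1-(1-p)^s\big)\ \ge\ \frac n4\min\{1,sp\}\ \ge\ 2^{-16}\min\{n,\,ns\eta\sqrt{dk}\}\ \ge\ 2^{-26}\Lambda^2.$$
The last step uses $n\ge\Lambda^2$, $ns\sqrt{dk}\ge\Lambda^3$, and $\eta=2^{-10}/\Lambda$. In both cases, we can fix the tables so that the slacks $r_i\in[0,1]$ satisfy $\sum_ir_i\ge2^{-37}\Lambda$.

*Favors.* Add to each receiver's action a bit $f_i\in\{0,1\}$, so that she has at most $m$ actions. Her payoff becomes $(1+u_i-f_i)/2\in[0,1]$, and the choice of table ignores these bits. The sender's payoff is $\sum_if_i$.

Extend the scheme by recommending $f_i=1$ with probability $r_i$, independently of everything else. The bits carry no information about $\theta$, so every slack becomes $0$. Hence $\mathrm{OPT}_{EA}\ge\sum_ir_i$.

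Under any scheme, receiver $i$ can deviate by setting $f_i=0$ and otherwise obeying. Thus $\sum_i\mathrm{reg}_i\ge\frac12\mathbb Eu_S$. It follows that *ex interim* persuasive schemes earn $0$, and that $\mathrm{VC}\ge\frac12\mathrm{OPT}_{EA}$. $\square$

**Proof of Corollary 1.** Let $X_i^-$ be the posterior given the moves that receiver $i$ sees, and let $X_i^+$ be the posterior given those moves and $a_i$. The proof of Lemma 1 gives
$$\mathrm{reg}_i(\bar\varphi)+\mathrm{sl}_i(\varphi)=\mathbb E[W_i(X_i^+)-W_i(X_i^-)].$$
By Dilworth's theorem, the receivers can be partitioned into $\omega$ chains, of lengths $n_1,\dots,n_\omega$. Along a chain $i_1,i_2,\dots$, transitivity makes $X_{i_1}^-,X_{i_1}^+,X_{i_2}^-,X_{i_2}^+,\dots$ a martingale. Apply Theorem 1 to it, using the zero value function on the steps between receivers. The total is $O(\sum_jn_j^{1/3})=O(n^{1/3}\omega^{2/3})$.

For the lower bound, split the receivers into $\omega$ mutually unobserved queues of nearly equal lengths. Use Theorem 3 in each queue, with a common state, and add the sender's payoffs. $\square$

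**Proof of Corollary 2.** By the minimax theorem,
$$\epsilon_i=\max_u\min_K\ \mathbb E\big[u(\theta,O_{\le i})-u(\theta,K(O_{<i}))\big],$$
where $u$ ranges over functions with values in $[0,1]$. Let $W_i$ be the value function of a maximizing $u$, and let $X_i$ be the posterior given $O_{\le i}$. The first term is at most $\mathbb EW_i(X_i)$, and the best kernel makes the second equal to $\mathbb EW_i(X_{i-1})$. Theorem 1, with $s=1$ and $k\le d$, gives the upper bound.

For the lower bound, take the game in the proof of Theorem 3, before favors are added, with $s=1$ and $m=2^d$. Let $O_i=a_i$. A receiver who opts out can apply an optimal kernel and play the last coordinate of its output, so $r_i\le\epsilon_i$. Finally, $\sum_i r_i=\Omega(\Lambda)$, and $\Lambda=(nd)^{1/3}$ when $n\ge d^2$. $\square$
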